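# The Exact Pointwise Rate of the Log-Concave NPMLE for Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract** With censored data, log-concavity is imposed to reduce the variance of survival estimates without a smoothing parameter. Anderson-Bergman and Yu found by simulation that the log-concave NPMLE converges at a rate between $n^{2/5}$ and $n^{1/2}$. They suggested that the rate depends on a distance, left undefined, from the true distribution to the boundary of the log-concave class. In this paper, we define that distance and prove their conjecture for current status data whose inspection density is continuous and positive on a compact interval. Let $t$ be interior to this interval and to the support of the event time. Let $V(h)$ be the area between the log density and its tangents at $t\pm h$. For every log-concave density, the error of the estimated distribution function at $t$ has exact order $\inf_h\{V(h)+(nh)^{-1/2}\}$ in probability. No smoothness or tail condition is needed, and no logarithmic factor is lost. An estimator that attains this rate uniformly cannot improve on it at even one distribution.

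**Keywords** Current Status Data · Shape Constraints · Log-Concave · NPMLE · Local Adaptation

## 1 Introduction

With current status data, each subject is inspected once and we learn only whether the event has occurred. The unconstrained nonparametric maximum likelihood estimator (NPMLE) of the distribution function typically has error of order $n^{-1/3}$ [16], and shape constraints can reduce this [12]. The NPMLE of a log-concave density is consistent [14], and Anderson-Bergman and Yu [1] gave a fast algorithm for it. Consistency is also known when only the distribution function is assumed log-concave [10]. We know of no published rate of convergence for the log-concave NPMLE with current status data.

The simulations in [1] show that no single rate describes this estimator. The fitted exponents were near $0.5$ for uniform event times and $0.43$ for beta(5,5) event times. The authors attributed the difference to a distance from the boundary of the log-concave class, and asked for a theory.

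Related questions have been answered in other models. For uncensored data, the log-concave NPMLE has a pointwise limit law under smoothness [3] and adapts in global loss to log linear splines [17]. Convex least squares converges faster where the truth is flat or affine [9], [15]. The closest results in spirit are those of Cator [8], who proved that monotone least squares is rate optimal at each individual function, and of Cai and Low [7], who constructed an estimator with this property for convex functions.

Three obstacles separate those results from our problem. First, the data measure $F$ while the constraint acts on its third derivative. The pointwise theory for third order constraints in [4] assumes smoothness and rests on a spline conjecture that was disproved in [2]. Second, the likelihood is not concave in the log density. Third, errors in the tails, where the likelihood cannot be linearized, are passed from knot to knot into the center.

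In this paper, we find the rate at every log-concave density, for inspection densities that are continuous and positive on a compact interval, at points interior to both supports. The error always has order between $n^{-1/2}$ and $n^{-2/5}$. Its order is $n^{-3/7}$ where the log density has a continuous negative second derivative. Its order is $n^{-1/2}$ exactly when the log density is locally linear apart from at most one knot. Thus an isolated knot costs nothing, while two nearby knots produce the worst case.

The paper is organized as follows. In section 2, we give the likelihood and its optimality conditions. In section 3, we define the distance, state the upper bound and prove the matching lower bound. In section 4, we describe two parameterizations of the error. In section 5, we evaluate the rate and compare it with the simulations in [1]. In section 6, we discuss open questions. The upper bound is proved in the appendix.

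## 2 Likelihood Function

Let $\mathcal F$ be the class of distributions on $[0,\infty)$ with density $f=e^\phi$, where $\phi$ is concave. Event times $T_1,\dots,T_n$ are drawn independently from $F_0\in\mathcal F$. Inspection times $C_i$ are drawn, independently of these and of each other, from a density $q$. We assume that $q$ is continuous and positive on $[s_0,s_1]\subset[0,\infty)$ and zero elsewhere. We observe $C_i$ and $\Delta_i=1\{T_i\le C_i\}$, so the log likelihood is
$$\sum_{i=1}^n \Delta_i\log F(C_i)+(1-\Delta_i)\log(1-F(C_i)).$$

A maximizer over $\mathcal F$ exists [14, Theorem 2.1 and Lemma 3.4]. There is one whose log density is a linear spline with finitely many knots on its support ([1, Theorem 1], [14, Theorem 3.5]). By an NPMLE $\hat F$, with density $\hat f$, we mean any maximizer of this form. Its knots are the interior points where the slope changes. They divide the support into open intervals, which we call *cells*.

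Fix $t\in(s_0,s_1)$ and let
$$\mathcal F_\eta=\{F\in\mathcal F:\ \eta\le F(t)\le1-\eta,\ \ \eta\le f(t)\le1/\eta\}.$$
Every $F\in\mathcal F$ with $0<F(t)<1$ lies in some $\mathcal F_\eta$. We write $\lesssim$ and $\asymp$ for bounds up to constants that do not depend on $n$, on the sample or on the member of $\mathcal F_\eta$.

### 2.1 Log-Concave Distributions

For log-concave $f$, the function $f\circ F^{-1}$ is positive and concave on $(0,1)$ [5]. Hence $f/F$ decreases, $f/(1-F)$ increases, and $-f/(1-F)\le\phi'\le f/F$. If $F$, $1-F$ and $f$ are all $\asymp1$ at one point, then $F(1-F)\lesssim f\lesssim1$ everywhere.

For such $F$ put $\ell=F/f$. On a half line where $1-F\gtrsim1$, we have, for $x\le y$ inside the support,
$$\begin{gathered}F\lesssim\ell\lesssim1,\qquad 0\le\ell'\lesssim1,\qquad|\phi'|\lesssim1/\ell,\\ F(x)\le F(y)e^{-(y-x)/\ell(y)},\qquad f(x)\lesssim f(y)e^{-(y-x)/\ell(y)}.\end{gathered}\tag{1}$$
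To see the last bound, note that the increasing hazard gives $f(x)\lesssim f(y)$. When $y-x\ge\ell(y)$ it also gives $f(x)\ell(y)\lesssim F(x+\ell(y))$.

We fix $d>0$ such that $[t-2d,t+2d]\subset(s_0,s_1)$ and $\eta/2\le F\le1-\eta/2$ on this interval for all $F\in\mathcal F_\eta$. There $f\asymp1$ and $|\phi'|\lesssim1$.

### 2.2 KKT Conditions

These conditions are the censored analogue of those in [13]. With $0/0=0$, define
$$u(x)=\frac1n\sum_i\left\{\frac{\Delta_i1\{x<C_i\}}{\hat F(C_i)}+\frac{(1-\Delta_i)1\{x\ge C_i\}}{1-\hat F(C_i)}\right\}-1,\qquad D(y)=\int(y-x)_+\,u\hat f\,dx.$$
If we add $sv$ to $\log\hat f$ and normalize, the log likelihood has derivative $n\int vu\hat f$ at $s=0$. Take $v$ affine, or $v=-(y-x)_+$, where both signs are allowed if $y$ is a knot. We find that $D\ge0$, and that $D=D'=0$ at the knots and at the ends of the support. It follows that $u\ge0$ at each knot.

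On a cell $(a,b)$, let $\mathcal S$ be the three dimensional space of functions $\psi$ with $\psi'/\hat f$ affine. Integration by parts gives
$$\int_{(a,b]}\psi\,du=u(b)\psi(b)-u(a)\psi(a),\qquad\psi\in\mathcal S.\tag{2}$$
If $a$ is finite, then for any $x>a$ the inequality $D(x)\ge0$ reads
$$u(a)\ge-\int_{(a,x]}\omega\,du,\qquad\omega(s)=\frac{\int_s^x(x-z)\hat f(z)\,dz}{\int_a^x(x-z)\hat f(z)\,dz}.\tag{3}$$

Let $a_*$ be the lower end of the support. Unless $a_*$ is the end of the time axis, the support can be extended, and so $u(a_*-)\le0$. Almost surely $u$ is constant on $(-\infty,s_0]$. Suppose $a_*<s_0$. If the constant is zero, then $D=D'=u=0$ at $s_0$, and we count $s_0$ as a knot. Otherwise it is positive, so $a_*$ is the end of the axis and no knot is $\le s_0$. We treat $s_1$ in the same way. Therefore:

**(E)** A cell $(a,b)$ that meets $(s_0,s_1)$ has either $a\ge s_0$ or $F_0(a)=\hat F(a)=0$. If $s_0$ is a knot, then $u(s_0)=0$.

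## 3 Distance to the Boundary

Let $\mu=-\phi''$, a nonnegative measure. Define
$$V_F(h)=\frac12\min_m\int_{(t-h,t+h)}(x-m)^2\,d\mu(x),\qquad r_n(F)=\inf_h\left\{V_F(h)+(nh)^{-1/2}\right\}.$$
The infimum is over $h>0$ with $[t-h,t+h]\subset(s_0,s_1)\cap\{0<F<1\}$.

The inward tangents to $\phi$ at $t\pm h$ form a tent whose apex is the minimizing $m$. This is the construction used in [1, Theorem 1] to count knots. Integrating by parts twice shows that $V_F(h)$ is the area between the tent and $\phi$. In particular, $V_F(h)=0$ exactly when $\phi$ is a linear spline with at most one knot in the window. The function $V_F$ is nondecreasing and left continuous.

**Theorem 1** *Let $\eta,\alpha\in(0,1)$. There are $B$ and $n_0$, depending only on $q,t,\eta,\alpha$, with the following property. For all $n\ge n_0$ and $F_0\in\mathcal F_\eta$, with probability at least $1-\alpha$, every NPMLE satisfies*
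$$|\hat F(t)-F_0(t)|+|\hat F^{-1}(F_0(t))-t|\le B\,r_n(F_0).$$

The proof is in the appendix. The next theorem shows that the bound is sharp at each $F_0$. It uses a change of measure in the manner of [6].

**Theorem 2** *Given $\eta$ and $B$, there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $F_0\in\mathcal F_\eta$ there are $F_+,F_-\in\mathcal F_{\eta/2}$ such that any estimator $\hat\vartheta$ with*
$$P_{F_\pm}\big(|\hat\vartheta-F_\pm(t)|\le B\,r_n(F_\pm)\big)\ge\tfrac12\quad\text{for both signs}$$
*satisfies $P_{F_0}(|\hat\vartheta-\vartheta|\ge c\,r_n(F_0))\ge c$ for every real $\vartheta$. In particular, by Theorem 1, such a lower bound holds for $\hat\vartheta=\hat F(t)$.*

*Proof* Write $V=V_{F_0}$. Let $d_1\le d/40$ be a small constant and $K$ a large one. We construct $F_\pm$ such that $G=F_+(t)-F_-(t)$ satisfies
$$G\gtrsim r_n(F_0),\qquad G\gtrsim K\,r_n(F_\pm),\qquad\chi^2_\pm\lesssim K^4/n.\tag{4}$$
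Here $\chi^2_\pm$ is the chi-square divergence from $F_0$ for one observation.

Suppose first that $V(d_1)\le K(nd_1)^{-1/2}$, so that $r_n(F_0)\lesssim Kn^{-1/2}$. Take $f_\pm\propto f_0e^{\mp sx}$ with $s=K^2n^{-1/2}$. Tilting leaves $r_n$ unchanged. By section 2.1 the tails of $F_0$ are uniformly exponential, and $-\mathrm{Cov}(1\{T\le t\},T)\asymp1$. Hence $G\asymp s$ and $\chi^2_\pm\lesssim s^2$, which gives (4).

Otherwise there is $h<d_1$ with $V(h)\le v\le V(h+)$, where $v=K(nh)^{-1/2}$. Restrict $\mu$ to $(t-h,t+h)$ and add a suitable fraction of its atoms at $t\pm h$. This gives $\mu'\le\mu$, of mass $|\mu'|\lesssim1$ and mean $m$, with $\frac12\int(x-m)^2d\mu'=v$. Let $\Lambda\ge0$ be the compactly supported solution of $\Lambda''=\mu'-|\mu'|\delta_m$. Then $\int\Lambda=v\le|\mu'|h^2/2$.

For $0\le s\le h$, let $\Lambda_s$ be the hat function on $[m-s,m+30h]$ whose slope drops by $|\mu'|$ at $m$. Its area is $15|\mu'|sh$, and at most $2/15$ of this lies to the left of $t$. The function $\phi_+=\phi_0+\Lambda-\Lambda_s$ is concave and is linear on $(t-h,t+h)$ apart from at most one knot.

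For small $d_1$, the difference $e^{\phi_+}-f_0$ equals $f_0(t)(\Lambda-\Lambda_s)$ times a factor in $[0.99,1.01]$. By continuity, some $s$ makes $e^{\phi_+}$ a density, and then
$$F_+(t)-F_0(t)\ge f_0(t)\Big(0.99\int_{-\infty}^t\Lambda-0.14\,v\Big).$$
The mirror construction gives $F_-$, and adding the two bounds gives $G\ge f_0(t)v/2$. Also $r_n(F_\pm)\le v/K$ and $r_n(F_0)\le2v$. Finally, $F_\pm-F_0$ is $O(v)$ and vanishes outside $[t-31h,t+31h]$, so $\chi^2_\pm\lesssim v^2h$. This gives (4).

In both cases $F_\pm\in\mathcal F_{\eta/2}$. Choose $K$ so that $Br_n(F_\pm)\le G/4$. By the Cauchy–Schwarz inequality, each event $|\hat\vartheta-F_\pm(t)|\le G/4$ has probability at least $\frac14(1+\chi_\pm^2)^{-n}\ge c$ under $F_0$. On one of them $|\hat\vartheta-\vartheta|\ge G/4$. ∎

## 4 Parameterizations

We measure the error vertically and horizontally, by
$$g=\hat F-F_0,\qquad\gamma(x)=\hat f(x)\{F_0^{-1}(\hat F(x))-x\}.$$
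These have the same sign inside the support of $\hat f$.

On a cell $(a,b)$, put $p=\hat F(x)$. Then $dg/dp=1-f_0/\hat f$, and $f_0/\hat f$ is log-concave in $x$, hence unimodal. This proves the following lemma.

**Lemma 1** *There are $a\le y_1\le y_2\le b$ such that $g$ is nondecreasing on $(a,y_1)$, nonincreasing on $(y_1,y_2)$, and nondecreasing and convex in $p$ on $(y_2,b)$.*

We call $S^-=\{x\in(a,y_1):g<0\}$ the *left stretch* of the cell and $S^+=\{x\in(y_2,b):g>0\}$ its *right stretch*. There is a *turning point* $y\in[y_1,y_2]$ such that $g\ge0$ on $(a,y)\setminus S^-$ and $g\le0$ on $(y,b)\setminus S^+$.

The horizontal error obeys an exact linear constraint of third order. This is related to the displacement convexity of the log-concave class [18].

**Lemma 2** *Let $F_2$ have a log-concave density, and let $F_1:(a,b)\to(0,1)$ have derivative $f_1\propto e^{\beta x}$. Put $\gamma=f_1\cdot(F_2^{-1}\circ F_1-x)$. If $\psi'/f_1$ is affine and $\psi=\gamma$ at $x_1<x_2<x_3$, then $\gamma-\psi$ is successively $\le0,\ge0,\le0,\ge0$ on the four pieces of $(a,b)$.*

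*Proof* As functions of $p=F_1(x)$, $I_1=f_1$ is affine with slope $\beta$ and $I_2=f_2\circ F_2^{-1}$ is concave. So $I_1^2/I_2$ is convex. Differentiation gives
$$\frac{d}{dx}\frac{\gamma'}{f_1}=\frac d{dp}\frac{I_1^2}{I_2}-\beta.$$
Hence $(\gamma-\psi)'/f_1$ is convex. By Rolle's theorem it has a zero in $(x_1,x_2)$ and one in $(x_2,x_3)$. It is nonpositive between them and nonnegative elsewhere. ∎

We use Lemma 2 on intervals of length $L$ with $|\beta|L\lesssim1$ and nodes that are $\gtrsim L$ apart. By scaling and compactness, $\sup|\psi|\lesssim\max_i|\gamma(x_i)|$ there. We say that the resulting one-sided bounds on $\gamma$ hold *by interpolation*.

The following calculation is a guide to the appendix. Without noise and with unit weights, (2) and Lemma 2 give, on a cell of length $L$,
$$L\gamma(b)\ge9u(b)-3u(a),\qquad L\gamma(a)\le3u(b)-9u(a).$$
If $\gamma(b)\le0$, both $u$ and $|\gamma|$ at least triple at the next knot to the left, whatever the spacing. An error that exceeds the noise must therefore grow from knot to knot without end. But there are only finitely many knots.

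## 5 Rates of Convergence

**Theorem 3** *Let $F\in\mathcal F$ with $0<F(t)<1$.*

1. *We have $n^{-1/2}\lesssim r_n\lesssim n^{-2/5}$ uniformly on $\mathcal F_\eta$. For small $\eta$, $\sup_{\mathcal F_\eta}r_n\asymp n^{-2/5}$. For each fixed $F$, $r_n(F)=o(n^{-2/5})$.*
2. *We have $r_n(F)=O(n^{-1/2})$ if and only if $\phi$ is a linear spline with at most one knot near $t$.*
3. *If $\mu$ has a density $\asymp|x-t|^{s-2}$ near $t$, with $s>1$, then $r_n(F)\asymp n^{-(s+1)/(2s+3)}$.*
4. *For each $F$, $r_n(F)=O(n^{-3/7})$ at almost every such $t$.*

*Proof* Taking $m=t$ gives $V_F(h)\le\frac12h^2\mu((t-h,t+h)\setminus\{t\})$. For $h\le d$ this is uniformly $O(h^2)$. It is $o(h^2)$ for fixed $F$, and it is $O(h^3)$ at almost every $t$ by Lebesgue's differentiation theorem. Optimizing over $h$ gives the upper bounds in parts 1 and 4. The lower bound $n^{-1/2}$ holds because $h$ is bounded.

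If $\phi$ has two knots of fixed size at $t\pm n^{-1/5}$, then $V_F(h)\asymp n^{-2/5}$ for $h>n^{-1/5}$. So $r_n\asymp n^{-2/5}$.

In part 2, $V_F(h)=0$ for some $h$ gives $r_n=O(n^{-1/2})$. Otherwise $\sqrt n\,r_n\ge\min(\sqrt nV_F(h),h^{-1/2})$ for every $h$, so $\sqrt n\,r_n\to\infty$. In part 3, $V_F(h)\asymp h^{s+1}$. ∎

Part 3 produces every exponent strictly between $2/5$ and $1/2$. The current status simulations in [1, Table 3] satisfy our assumptions and agree with the theory.

| Event time | Exponent of $r_n$ | Simulated, $\hat F(0.5)$ | Simulated, $\hat F^{-1}(0.5)$ |
|---|---|---|---|
| uniform(0,1) | $-1/2$ | $-0.48$ | $-0.51$ |
| beta(5,5) | $-3/7\approx-0.429$ | $-0.43$ | $-0.43$ |

## 6 Future Work

Our upper bound is in probability. We have not proved moment bounds or limit laws. We have also not treated case II censoring, where the score at one time depends on the error at other times. Finally, it would be useful to have confidence intervals based on the NPMLE whose length adapts to $r_n$.

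## References

1. Anderson-Bergman, C., Yu, Y., Computing the Log Concave NPMLE for Interval Censored Data, *Statistics and Computing*, Vol 26, 813-826, (2016)
2. Balabdaoui, F., Foucart, S., Wellner, J., On the Hermite Spline Conjecture and its Connection to k-Monotone Densities, arXiv:1301.3190, (2013)
3. Balabdaoui, F., Rufibach, K., Wellner, J., Limit Distribution Theory for Maximum Likelihood Estimation of a Log-Concave Density, *Annals of Statistics*, Vol 37, 1299-1331, (2009)
4. Balabdaoui, F., Wellner, J., Estimation of a k-Monotone Density: Limit Distribution Theory and the Spline Connection, *Annals of Statistics*, Vol 35, 2536-2564, (2007)
5. Bobkov, S., Extremal Properties of Half-Spaces for Log-Concave Distributions, *Annals of Probability*, Vol 24, 35-48, (1996)
6. Brown, L., Low, M., A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation, *Annals of Statistics*, Vol 24, 2524-2535, (1996)
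7. Cai, T., Low, M., A Framework for Estimation of Convex Functions, *Statistica Sinica*, Vol 25, 423-456, (2015)
8. Cator, E., Adaptivity and Optimality of the Monotone Least-Squares Estimator, *Bernoulli*, Vol 17, 714-735, (2011)
9. Chen, Y., Wellner, J., On Convex Least Squares Estimation when the Truth is Linear, *Electronic Journal of Statistics*, Vol 10, 171-209, (2016)
10. Chu, C., Ling, H., Yuan, C., Nonparametric Estimation for a Log-Concave Distribution Function with Interval-Censored Data, arXiv:2411.19878, (2024)
11. Crouzeix, M., Thomée, V., The Stability in $L_p$ and $W^1_p$ of the $L_2$-Projection onto Finite Element Function Spaces, *Mathematics of Computation*, Vol 48, 521-532, (1987)
12. Dümbgen, L., Freitag, S., Jongbloed, G., Consistency of Concave Regression with an Application to Current-Status Data, *Mathematical Methods of Statistics*, Vol 13, 69-81, (2004)
13. Dümbgen, L., Rufibach, K., Maximum Likelihood Estimation of a Log-Concave Density and its Distribution Function: Basic Properties and Uniform Consistency, *Bernoulli*, Vol 15, 40-68, (2009)
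14. Dümbgen, L., Rufibach, K., Schuhmacher, D., Maximum-Likelihood Estimation of a Log-Concave Density Based on Censored Data, *Electronic Journal of Statistics*, Vol 8, 1405-1437, (2014)
15. Ghosal, P., Sen, B., On Univariate Convex Regression, arXiv:1608.04167, (2016)
16. Groeneboom, P., Wellner, J., *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Birkhäuser, (1992)
17. Kim, A., Guntuboyina, A., Samworth, R., Adaptation in Log-Concave Density Estimation, *Annals of Statistics*, Vol 46, 2279-2306, (2018)
18. Matsuda, T., Wong, T.-K. L., Shape-Constrained Density Estimation with Wasserstein Projection, arXiv:2603.08939, (2026)
19. van der Vaart, A., Wellner, J., *Weak Convergence and Empirical Processes*, Springer, (1996)

## 7 Appendix: Proof of Theorem 1

Fix $F_0\in\mathcal F_\eta$ and $0<h\le d/4$, and put $r=(nh)^{-1/2}$ and $V=V_{F_0}$. Restricting $h$ in this way changes $r_n$ by a bounded factor. We show that $|g(t)|\lesssim r+V(h)$ on an event of probability at least $1-\alpha$.

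Constants never depend on $n$, $h$ or $F_0$, and $n$ is large in terms of the constants. We write $\lesssim_0$ when it matters that a constant depends only on $q,t,\eta$.

Reversing time interchanges $F$ with $1-F$, $g$ with $-g$, and $S^-$ with $S^+$. The arguments allow the time axis to start at $-\infty$, so each statement has a mirror image.

### 7.1 The Sampling Error

Let $H$ and $H_n$ be the true and empirical distribution functions of the $C_i$. Put $\hat\Sigma=\hat F(1-\hat F)$ and
$$Z(x)=\frac1n\sum_i(\Delta_i-F_0(C_i))1\{C_i\le x\},\qquad\xi(x)=\int_{-\infty}^xg\,d(H_n-H)-Z(x).$$
Inside the support of $\hat f$,
$$\hat\Sigma\,du=gq\,dx+d\xi.\tag{5}$$
We bound $\int\chi\,d\xi$ by the oscillation of $\xi$ times the sum of the supremum and the variation of $\chi$.

For $x\le t+2d$ with $F_0(x)>0$, define
$$\ell=F_0/f_0,\qquad k=1-\log F_0,\qquad N=nF_0\ell,\qquad\sigma=\sqrt N/n,\qquad\nu=\sqrt k\,\sigma.$$
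By (1), $F_0/\sqrt n\lesssim\sigma$. There is also $\theta_0>0$ with $\theta_0\ell\le d$ such that $F_0,f_0,\ell$ change by at most a factor 2 within distance $\theta_0\ell(x)$ of any $x\le t+d$.

The *blocks* are the sets $E_j=\{x\le t+2d:j\le k(x)<j+1\}$. On each block $F_0,f_0,\ell$ vary by bounded factors. Let $\sigma_j$ be the value of $\sigma$ at the right end of $E_j$. Let $\kappa_j\sigma_j$ be the oscillation of $Z$ on $E_j$, with $\kappa_j=0$ if $E_j$ is empty. Let $j_*$ be the last $j$ with $n\sigma_j\ge1$.

There are a constant $M$ and a sequence $\zeta_n\to0$ such that the following hold together with probability at least $1-\alpha$.

- **(a)** $|Z|+|H_n-H|\le M/\sqrt n$ everywhere.
- **(b)** For all $s\ge0$, the oscillations of $Z$ and $H_n-H$ on $[t-s,t+s]$ are at most $Mr(h+s)$.
- **(c)** $\kappa_j\le M(1+|j-j_*|)$ for all $j$, and $\sum_{i\le j}\kappa_i^2\le Mj$ for $j\le j_*$. The mirror images also hold.
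- **(d)** $|g|\le\zeta_n$ on $[s_0,s_1]$, and $\hat\Sigma\lesssim_0\hat f\lesssim_01$.

Parts (a) and (b) follow from the maximal inequality for VC classes [19, Theorem 2.14.1]. For (b) it is applied at each $s=2^jh$, followed by a union bound.

For (c), condition on the $C_i$, so that the $\kappa_j$ are independent. Doob's inequality gives $E\kappa_j^2\lesssim1$ after averaging over the $C_i$, and the first claim follows by a union bound. For $j\le j_*$ we have $\ell\gtrsim n^{-1/2}$ on $E_j$. So if $|H_n-H|\lesssim n^{-1/2}$, the block holds $\lesssim n\ell$ inspections, and the conditional fourth moment of $\kappa_j$ is $\lesssim1$. The Hájek–Rényi inequality for $\sum\kappa_i^2$ gives the second claim.

For (d), let $R$ be the likelihood ratio of $\hat F$ to $F_0$ for one observation. Jensen's inequality gives $P_n\sqrt R\ge1$, so
$$\int g^2q\lesssim1-P\sqrt R\le(P_n-P)\sqrt R.$$
The function $\sqrt R$ is a sum of two terms. Each is a bounded monotone function of $C$ times a fixed function with second moment at most 1. The same maximal inequality gives $\int g^2q=O_p(n^{-1/2})$, uniformly in $F_0$. By the mean value theorem there is then a point where $\hat F$, $1-\hat F$ and $\hat f$ are $\asymp1$. Section 2.1 gives the bounds on $\hat f$. Thus $g$ is Lipschitz, and (d) follows.

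We work on this event from now on. By (d), (1) holds for $\hat F$ and $\hat\ell=\hat F/\hat f$ to the left of $t+2d$. In particular, for $x\le t+d$ the decreasing function $\omega$ in (3) is $\gtrsim_01$ on the first half of $(a,x)$. By (a) and (b),
$$\operatorname{osc}_{\mathbb R}\xi\lesssim n^{-1/2},\qquad\operatorname{osc}_{[t-s,t+s]}\xi\lesssim r(h+s).\tag{6}$$

### 7.2 The Region Where the Fit Is Comparable to the Truth

We choose, in this order, a large $A$, a small $\epsilon$ and a large $N_0$. Let $x_0$ be the least $x\ge s_0$ such that
$$\hat F\le AF_0,\qquad\hat F\ge\epsilon^2F_0,\qquad N\ge N_0\qquad\text{on }[x,t+2d].$$
By (d), $x_0\le t-2d$. If $x_0>s_0$, one of these is an equality at $x_0$. We then call $x_0$ *high*, *low* or *sparse*, respectively.

On $[x_0,t+d]$ we have $\hat f\asymp f_0$. For the upper bound,
$$\hat f(x)\lesssim_0\hat F(x+\theta_0\ell(x))/\ell(x)\lesssim_0Af_0(x).\tag{7}$$
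The lower bound follows from (d) unless $F_0(x)$ is below a small constant. In that case (1) gives $x'\le t$ with $F_0(x')=3A\epsilon^{-2}F_0(x)$ and $x'-x\lesssim\ell(x)$. Then $\hat F(x')\ge3\hat F(x)$, so $\hat\ell(x)\le x'-x$ by concavity of $\log\hat F$.

Let $\bar f(x)$ be the average of $f_0$ between $x$ and $F_0^{-1}(\hat F(x))$, so that $g=\gamma\bar f/\hat f$. Concavity of $f_0\circ F_0^{-1}$ gives $\bar f\asymp f_0$. Thus on $[x_0,t+d]$,
$$|\gamma|\asymp|g|,\qquad du=\gamma w\,dx+d\xi/\hat\Sigma,\qquad w=\frac{q\bar f}{\hat f\hat\Sigma}\asymp\frac1{F_0}.\tag{8}$$
The map $F_0^{-1}\circ\hat F$ has bounded derivative there, so (1) gives $|(\log(w/q))'|\lesssim1/\ell$. Also by (1), the relations $\hat F\asymp F_0$, $\hat f\asymp f_0$ and $|\gamma|\asymp|g|$ persist on $[b-\theta_1\ell(b),b]$ for each $b\in[x_0,t+d]$, where $\theta_1>0$ is small.

For such $b$ we also have
$$|\xi(x)|\lesssim\nu(b)\,e^{-c(b-x)/\ell(b)},\qquad x\le b.\tag{9}$$
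Indeed, let $b\in E_i$, so that $i\le j_*$. For $j\ge i$, (c) gives $\kappa_j\lesssim\sqrt i\,(1+j-i)$, while $\sigma_j\lesssim\sigma(b)e^{-(j-i)/2}$. Since $k(x)-k(b)\ge(b-x)/\ell(b)$, summation bounds $Z(x)$. The other part of $\xi(x)$ is $\lesssim(\hat F(x)+F_0(x))/\sqrt n$, and (1) applies.

**Lemma 3** *If $x_0$ is low, no cell that meets $(s_0,s_1)$ has an endpoint within $\epsilon\ell(x_0)$ of $x_0$.*

*Proof* Write $F,\ell,N$ for the values of $F_0,\ell,N$ at $x_0$. The ratio $\hat F/F_0$ has nonnegative derivative at $x_0$, so $\hat\ell(x_0)\le\ell$. For large $N_0$ we have $M/\sqrt n\le\ell$.

Suppose $\tau$ is such an endpoint. Then $F_0(\tau)>0$, so $\tau\ge s_0$ by (E). If $\tau$ is the lower end of the support, then $u(\tau-)\le0$ and $u(\tau)\le1/n$. If it is a knot, then $D'(\tau)=0$ and $du\le dH_n/(1-\hat F)$ give
$$u(\tau)=\int_{(-\infty,\tau]}\frac{\hat F}{\hat F(\tau)}\,du\lesssim_0\hat\ell(\tau)+M/\sqrt n.$$
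In both cases $u(\tau)\lesssim_0\ell$.

Now apply (3) on $(\tau,\tau+\theta_0\ell/2]$. There (7) gives $\hat F(s)\lesssim_0AF\{\epsilon+(s-\tau)/\ell\}$. The positive part of $du$ has mass $\lesssim_0\ell$. Its negative part is $(F_0\,dH_n+dZ)/\hat F$. Therefore
$$\frac1{AF}\int_\tau^{\tau+\theta_0\ell/4}\frac{F_0\,dH_n+dZ}{\epsilon+(s-\tau)/\ell}\lesssim_0\ell.$$
The blocks involved have $|j-j_*|\lesssim1+\log N$. So by (a) and (c), replacing the numerator by $F_0q\,ds$ changes the left side by $O(\epsilon^{-1}\ell(1+\log N)/\sqrt N)$. This is at most $\ell$ for large $N_0$. We obtain $\log(1/\epsilon)\lesssim_0A$, which is false for small $\epsilon$. ∎

### 7.3 Moving from Knot to Knot

At a knot in $[x_0,t+d]$, put $U=u^2f_0$ and $Q=-u\gamma$. Note that $uF_0=\sqrt{nU}\,\sigma$.

For a cell $(a,b)$, let $(a_0,b_0)$ be its intersection with $(s_0,s_1)$. We intersect $S^\pm$ with $(a_0,b_0)$ and move the turning point to the nearest point of $[a_0,b_0]$. The sign pattern of $g$ on $(a_0,b_0)$ is unchanged. If $S^-$ is nonempty, then $g(a)<0$, and so $a=a_0$ by (E).

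Let $m(a,x)$ be the mean of $\hat f$ conditioned on $(a,x)$, and let $\beta$ be the slope of $\log\hat f$ on the cell. The derivative of $m(a,x)$ in $x$ is a positive continuous function of $\beta(x-a)$ that tends to 1 at $+\infty$. It is therefore $\asymp1$ whenever $\beta(x-a)$ is bounded below. By (1) this holds for $x\le t+d$, with constants depending only on $q,t,\eta$.

**Lemma 4** *Let $(a,b)$ be a cell, and suppose that if $a<x_0$, then $x_0$ is neither high nor low. Let $z\in[x_0,t+d]$ with $z>a_0$, and put $v=(z-a_0)/\ell(z)$. Suppose that*
$$\int_{S^-\cap(a,z)}|g|\gtrsim\frac{\ell(z)\sqrt{f_0(z)}}{1+v}\,\Gamma,\qquad\Gamma\ge\sqrt{Kk(z)/n}.$$
*If $K$ is large, then $a$ is a knot, $a\ge x_0$, $g(a)<0$, and*
$$\min(U(a),Q(a))\gtrsim(1+k(a)-k(z))\,\Gamma^2.$$

*Proof* We have $g(a)<0$ and $a\ge s_0$. Put $k^*=k(a)-k(z)$, $z^*=z+\theta_0\ell(z)$ and
$$\bar g=\frac1{z^*-a}\int_{S^-\cap(a,z)}|g|\gtrsim\frac{\sqrt{f_0(z)}\,\Gamma}{(1+v)^2}.$$
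Since $|g|$ decreases on $S^-$, we have $F_0(a)\ge|g(a)|\ge\bar g$. By (1), $f_0(a)\lesssim f_0(z)e^{-v}$. Hence $N(a)=nF_0(a)^2/f_0(a)\gtrsim K$, which exceeds $N_0$. As $N$ increases, $x_0$ cannot be a sparse point to the right of $a$. So $a\ge x_0$, and $a$ is a knot.

Let $W=\int_a^{z^*}dx/F_0=\int_a^{z^*}d(\log F_0)/f_0$. Then $W\gtrsim1/f_0(a)$. By concavity, $\log F_0$ gains at least $k^*/2$ on the left half of $(a,z)$, where $f_0\lesssim f_0(z)e^{-v/2}$. Thus $W\gtrsim(1+k^*)e^{v/2}/f_0(z)$, and
$$\bar g^2W\gtrsim(1+k^*)\Gamma^2\ge Kk(a)/n.\tag{10}$$

Apply (3) and (5) on $S^-\cap(a,z)$. Both $|g|1_{S^-\cap(a,z)}$ and $1/F_0$ decrease on $(a,z^*)$. By Chebyshev's integral inequality, the term in $g$ is $\gtrsim\bar gW$. To bound the term in $\xi$, sum over the blocks that meet $[a,z]$, and let $f_j$ be a value of $f_0$ on $E_j$. Then $\sum1/f_j\lesssim W$. By (c) and the Cauchy–Schwarz inequality, this term is
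$$\lesssim\sum_j\frac{1+\kappa_j}{\sqrt{nf_j}}\lesssim\sqrt{k(a)W/n}.$$
By (10) it is negligible, so $u(a)\gtrsim\bar gW$. Hence both $U(a)$ and $Q(a)$ are $\gtrsim\bar g^2W$. ∎

**Lemma 5** *Let $b\in[x_0,t+d]$ be a knot with $g(b)\le0$ and $U(b)\ge Kk(b)/n$, and let $(a,b)$ be the cell to its left. If $K$ is large, then $a$ is a knot, $a\ge x_0$, $g(a)<0$, and*
$$\min(U(a),Q(a))\gtrsim(1+k(a)-k(b))\Big\{U(b)+\min\Big(1,\frac{b-a}{\ell(b)}\Big)Q(b)\Big\}.$$

*Proof* By (E), $b>s_0$. The right stretch is empty. Let $y$ be the turning point, and put
$$L=b-a_0,\qquad L'=\min(L,\theta_1\ell(b)),\qquad R=L'+b-y,\qquad m(x)=m(a,x).$$
Let $\lambda$ be the increasing function proportional to $(\hat F-\hat F(a))/\hat\Sigma$ with $\lambda(b)=1$. Both $\lambda\hat\Sigma$ and $\lambda\hat\Sigma\cdot(m(y)-m)$ lie in $\mathcal S$ and vanish at $a$. Using (2), (5) and (9), we get
$$u(b)\hat\Sigma(b)=\int_{a_0}^b\lambda gq+O(\nu(b)),\tag{11}$$
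$$\int_{a_0}^b\lambda\,(m(y)-m)\,gq+u(b)\hat\Sigma(b)(m(b)-m(y))=O(R\nu(b)).$$
The last integrand is nonnegative outside $S^-$. With $\mathcal A=\int_{S^-}\lambda\,(y-x)|g|$, it follows that
$$\int_{a_0}^b\lambda\,|y-x|\,|g|+u(b)\hat\Sigma(b)(b-y)\lesssim_0\mathcal A+O(R\nu(b)).\tag{12}$$

*The left stretch is large.* Put $X=\mathcal A/R+\nu(b)$. On $[b-3L'/4,b-L'/2]$ we have $\lambda\gtrsim1$, and $|y-x|\gtrsim R$ except within $L'/100$ of $y$. So (12) gives three separated nodes there with $|\gamma|\lesssim X/L'$. By interpolation, $-\gamma\lesssim X/L'$ on $[b-L'/2,b]$. Since $\gamma(b)\le0$, we may now use $b$ as the third node. This gives $|\gamma|\lesssim X/L'$ on $[b-L'/2,b]$.

If $b-y\ge L'/4$, then (12) gives $u(b)F_0(b)\lesssim X$. Otherwise (12) and the bound just proved give $\int\lambda|g|\lesssim X$, and (11) gives the same conclusion. As $u(b)F_0(b)\ge\sqrt K\nu(b)$, we find for large $K$ that
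$$\mathcal A/R\gtrsim u(b)F_0(b)+L'|\gamma(b)|\ge\sqrt K\,\nu(b).\tag{13}$$
In particular, the error term in (12) can be dropped.

Suppose next that $a<x_0$, and write $F,\ell$ for $F_0(x_0),\ell(x_0)$.

*The point $x_0$ is not high.* If it were, then $g\ge(A-2)F$ on $[x_0,x_0+\theta_0\ell]$. This interval would lie between $S^-$ and $y$. The left side of (12) would be $\gtrsim_0A\lambda(x_0)(y-x_0)\ell F$. On the other hand, (1) gives
$$\mathcal A\le\lambda(x_0)\int_{-\infty}^{x_0}(y-x)F_0\,dx\lesssim_0\lambda(x_0)(y-x_0)\ell F.$$
This is impossible for large $A$.

*The point $x_0$ is not low.* If it were, the cell would contain $[x_0-\epsilon\ell,x_0+\epsilon\ell]$ by Lemma 3. If $x_0\in S^-$, then $g(a)\le g(x_0)$. This gives $\epsilon F/2\le F-F_0(a)\le\hat F(x_0)=\epsilon^2F$, which is false.

So $g\le0$ on $[x_0,b]$. By (7), $g\le-F/2$ on $[x_0,x_0+\epsilon\ell]$. Since $\hat\ell(x_0)\le\ell$, we have $\int_{-\infty}^{x_0}\hat F\le\epsilon^2F\ell$. As $\lambda$ increases, $\int\lambda gq\le0$ for small $\epsilon$. Then (11) contradicts $u(b)F_0(b)\ge\sqrt K\nu(b)$.

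Finally, $\int_{S^-}|g|\ge\mathcal A/L\ge(L'/L)(\mathcal A/R)$. By (13), Lemma 4 applies with $z=b$ and
$$\Gamma=\frac{u(b)F_0(b)+L'|\gamma(b)|}{\ell(b)\sqrt{f_0(b)}},\qquad\Gamma^2\ge U(b)+\frac{2L'}{\ell(b)}Q(b).\qquad∎$$

Lemma 5 loses a constant factor at each cell. The next lemma removes this loss on short cells. Diagonal dominance of the kind used in part (i) is familiar from finite element projections [11].

**Lemma 6** *Let $(a,b)\subset[x_0,t+d]$ be a cell of length $L$ with $g(b)\le0$, and let $\Xi=\operatorname{osc}_{[a,b]}\xi$.*

*(i) There are $c>0$ and $0<\theta_2\le\theta_0$ such that, if $L\le\theta_2\ell(b)$, then*
$$u(a)\ge\tfrac52u(b)+\frac{cL|\gamma(b)|-O(\Xi)}{F_0(b)},\qquad-\gamma(a)\ge\tfrac52|\gamma(b)|+\frac{cF_0(b)u(b)-O(\Xi)}L.$$

*(ii) For each $k_0$ there is $c>0$ such that $k(a)-k(b)\le k_0$ and $\Xi\le cF_0(b)u(b)$ imply $Q(a)\ge(1+c)Q(b)$.*

*Proof* In both parts $w\asymp1/F_0(b)$ on the cell and $|\beta|L\lesssim1$. Let $\pi$ be the projection of $\gamma$ onto $\mathcal S$ in $L^2(w\,dx)$. By Rolle's theorem $\mathcal S$ is a Chebyshev space, so $\gamma-\pi$ has at least three zeros. Lemma 2 gives $\gamma(a)\le\pi(a)$ and $\pi(b)\le\gamma(b)$. By (2) and (8), for $\psi\in\mathcal S$,
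$$\int_a^b\psi\pi w=u(b)\psi(b)-u(a)\psi(a)+O\big(\|\psi\|_\infty\Xi/F_0(b)\big).\tag{14}$$

For (i), let $\mathcal K$ be the reproducing kernel of $\mathcal S$. Then (14) gives
$$\gamma(b)\ge\mathcal K_{bb}u(b)-\mathcal K_{ab}u(a)-O(\Xi/L),\qquad\gamma(a)\le\mathcal K_{ab}u(b)-\mathcal K_{aa}u(a)+O(\Xi/L).$$
As $L/\ell(b)\to0$, the ratio $w/w(b)$ tends to 1 and the rescaled space $\mathcal S$ tends to the quadratics, uniformly. The Legendre polynomials then give $Lw(b)(\mathcal K_{aa},\mathcal K_{ab},\mathcal K_{bb})\to(9,3,9)$. Solve the first inequality for $u(a)$ and substitute into the second.

For (ii), take $\psi=\hat F-\hat F(a)$ in (14) and use $|\gamma(b)|\le|\pi(b)|$. For small $c$ this gives $L\|\pi\|_\infty\gtrsim F_0(b)u(b)+L|\gamma(b)|$, which is much larger than $\Xi$. Now take $\psi=\pi$. Since $u\ge0$ at the knots,
$$Q(a)-Q(b)\ge u(b)\pi(b)-u(a)\pi(a)\gtrsim\frac{L\|\pi\|_\infty^2}{F_0(b)}\gtrsim Q(b).\qquad∎$$

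**Lemma 7** *For large $K$, no knot $b\in[x_0,t+d]$ has both $g(b)\le0$ and $U(b)\ge Kk(b)/n$.*

*Proof* Suppose $\tau_0$ is such a knot. Let $\tau_1>\tau_2>\cdots$ be the successive cell endpoints to its left, and put $k_j=k(\tau_j)$ and $e_j=k_{j+1}-k_j$.

Fix $k_0$ so large that the bound of Lemma 5 increases $Q$ by a factor $1+ce_j$ when $e_j>k_0$. Then fix a large $K'$. As long as $U(\tau_j)\ge K'k_j/n$, Lemmas 5 and 6 apply, with $\Xi\lesssim\nu(\tau_j)$ by (9). They show that $\tau_{j+1}$ is a knot in $[x_0,t+d]$ with $g<0$, and that
$$Q(\tau_{j+1})\ge(1+ce_j)Q(\tau_j).$$
For $e_j\le k_0$ this bound comes from Lemma 6(ii).

Lemma 5 also gives $\min(U(\tau_1),Q(\tau_1))\gtrsim Kk_1/n$. Hence $Q(\tau_j)\gtrsim Kk_j/n$ for $j\ge1$, with a constant free of $j$.

Now let $j\ge1$. If the cell to the left of $\tau_j$ has length at most $\theta_2\ell(\tau_j)$, Lemma 6(i) gives $U(\tau_{j+1})\ge2U(\tau_j)$, while $k_{j+1}\le2k_j$. Otherwise Lemma 5 gives
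$$U(\tau_{j+1})\gtrsim(1+e_j)Q(\tau_j)\gtrsim Kk_{j+1}/n.$$
Thus $U(\tau_j)\gtrsim Kk_j/n$ with a constant free of $j$. If $K$ is much larger than $K'$, the induction never stops. This is impossible, since there are finitely many knots. ∎

### 7.4 Cells Near the Point of Estimation

Let $I=(a,b)$ be a cell whose closure meets $[t-d/2,t+d/2]$. Put
$$L=b_0-a_0,\qquad I'=I\cap(t-d,t+d),\qquad X(I)=\frac1L\Big(\int_{S^-\cup S^+}|g|+\operatorname{osc}_I\xi\Big).$$
Then $|I'|\asymp L$. Since $|\beta|\lesssim_01$, we have $\hat f\asymp1$ on $(a_0,b_0)$, with constants depending only on $q,t,\eta$.

**Lemma 8** *Every subinterval of $I'$ of length $|I'|/20$ contains a point where $|g|\lesssim X(I)$. Moreover $-g\lesssim X(I)$ on the closed right half of $I'$ and on $I'\setminus S^-$.*

*Proof* Let $y$ be the turning point, $m_1=m(a,y)$ and $m_2=m(y,b)$. Define
$$\psi(x)=\int_a^x\frac{m_1-s}{y-m_1}\hat f\,ds\ \text{ on }(a,y),\qquad\psi(x)=-\int_y^x\frac{m_2-s}{m_2-y}\hat f\,ds\ \text{ on }(y,b).$$
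This function vanishes at $a,y,b$, is positive on the first piece and is negative on the second. Integration by parts gives
$$\int\psi\,du=-\frac{D(y)}{y-m_1}-\frac{D(y)}{m_2-y}\le0.$$
If one piece is empty, the integral is zero by (2).

We have $y-m_1\asymp\min(1,y-a)$. If $a=-\infty$, this holds because $y-m_1=1/\beta=\hat\ell\asymp1$. On $(a_0,y)$,
$$\psi(x)=(\hat F(x)-\hat F(a))\frac{m_1-m(a,x)}{y-m_1}=(\hat F(y)-\hat F(x))\frac{m(x,y)-m_1}{y-m_1}.$$
Both fractions are monotone and bounded, and mirror formulas hold on $(y,b_0)$. They show that $|\psi(x)|\gtrsim\operatorname{dist}(x,\{a,y,b\})$. They also show that $\psi/\hat\Sigma=\psi/\hat F+\psi/(1-\hat F)$ has supremum and variation $\lesssim L$ on $(a_0,b_0)$.

Since $\psi g\ge0$ outside $S^-\cup S^+$, (5) gives
$$\int_{I'}\operatorname{dist}(x,\{a,y,b\})\,|g|\,dx\lesssim L^2X(I).$$
This proves the first claim. Interpolation from three nodes in the left half of $I'$ gives the bound on the right half.

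Finally, let $x\notin S^-$ be in the left half, with $g(x)<0$. Then $x\ge y_1$ in the notation of Lemma 1. If $y_2$ is at or beyond the midpoint of $I'$, then $g(x)$ is at least the value at the midpoint. Otherwise $g(x)\ge g(\max(x,y_2))$. Convexity in $p$, with two separated nodes in the right half, bounds this from below. ∎

Put $\theta=\min\{d/4,\ \theta_2\ell(t-d)\}$, so that $\theta\asymp1$.

**Lemma 9** *If $L\ge\theta$, then $X(I)\lesssim n^{-1/2}$.*

*Proof* Suppose $\sqrt nX(I)$ is large. By (6) and reflection we may assume $X(I)\lesssim\int_{S^-}|g|$. Then $a\ge s_0$. Since $|g|$ decreases on $S^-$, a fixed fraction of this integral lies to the left of $z=t+d$.

Suppose $a<x_0$. Since $\hat f\asymp1$ on $(a,x_0]$, we have $\ell(x_0)\asymp F_0(x_0)$. If $x_0$ were low, then $x_0-a\lesssim_0\hat F(x_0)\lesssim_0\epsilon^2\ell(x_0)$, contrary to Lemma 3. If $x_0$ were high, then $S^-$ would lie to its left. Interpolation from nodes in $I'$ would give
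$$F_0(x_0)\lesssim\gamma(x_0)\lesssim X(I)\lesssim\int_{-\infty}^{x_0}F_0\lesssim F_0(x_0)^2.$$
This is impossible, since $F_0(x_0)\le g(x_0)\le\zeta_n$.

So Lemma 4 applies with $\Gamma=X(I)$. It gives a knot $a\ge x_0$ with $g(a)<0$ and $U(a)\gtrsim k(a)X(I)^2$, contrary to Lemma 7. ∎

**Lemma 10** *For large $K$, no knot $\tau\in[t-d/2,t+d/2]$ has both $u(\tau)\ge Kr(h+|\tau-t|)$ and $g(\tau)\le-Kr$.*

*Proof* Consider the two conditions
$$u(\tau)\ge K'r(h+|\tau-t|),\qquad\gamma(\tau)\le-K''r,$$
with $K'$ and $K''/K'$ large. Suppose they hold at a knot $\tau\in[t-d/2,t+d/2]$. Since $r\gtrsim n^{-1/2}$, Lemmas 8 and 9 show that the cell $(a,\tau)$ has length $L<\theta$. So Lemma 6(i) applies, with $\Xi\lesssim r(h+|\tau-t|+L)$ by (6). It gives
$$u(a)\ge2K'r(h+|\tau-t|)+K'rL,\qquad\gamma(a)\le-2K''r.$$
Thus both conditions hold at $a$.

Repeating this step, we reach a knot in $[t-d,t-d/2)$ with $g<0$ and $u\gtrsim K'n^{-1/2}$. This contradicts Lemma 7. ∎

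### 7.5 Completion of the Proof

We claim that every interval $J\subset[t-h,t+h]$ of length $h/100$ contains a point where $|g|\lesssim r$. If not, by continuity and reflection we may assume $g\le-Kr$ on $J$, with $K$ as large as we wish.

For a knot $a\in[t-d/2,t+d/2]$ and $x\le t+d$ with $g\le0$ on $(a,x)$, (3), (5) and (6) give
$$u(a)\ge c\int_a^{(a+x)/2}|g|-O\big(r(h+|a-t|+x-a)\big).\tag{15}$$
Let $J'$ be the left half of $J$. A knot in $J'$ would violate Lemma 10, by (15) with $x=a+h/200$. So $J'$ lies in one cell $I=(a,b)$, and $L\gtrsim h$.

We have $X(I)\lesssim r$. For $L\ge\theta$ this is Lemma 9. For $L<\theta$, the cell lies in $[t-d/2,t+d/2]$ and $\operatorname{osc}_I\xi\lesssim rL$. If $\int_{S^-}|g|$ were a large multiple of $rL$, then $|g(a)|$ would be a large multiple of $r$. By (15), $u(a)$ would be a large multiple of $rL\gtrsim r(h+|a-t|)$, contrary to Lemma 10. The mirror argument bounds the integral over $S^+$.

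Lemma 8 now forces $J'\subset S^-$. Hence $g\le-Kr$ on $(a,x)$, where $x$ is the right end of $J'$. If $a<t-d/2$, then $X(I)\gtrsim Kr$, a contradiction. Otherwise $x-a\gtrsim h+|a-t|$, and (15) contradicts Lemma 10. This proves the claim.

Let $\phi_1$ be the tent over $\phi_0$ on $[t-h,t+h]$, with apex $m$. Put $F_1(x)=F_0(t-h)+\int_{t-h}^xe^{\phi_1}$, so that $0\le F_1-F_0\lesssim V(h)$. We may assume that $V(h)$ is below a small constant, since $|g|\le1$. Then $F_1$ takes values in $[\eta/2,1-\eta/4]$, where $\hat f\circ\hat F^{-1}\asymp1$. So the continuous function
$$\gamma_1=e^{\phi_1}\,(\hat F^{-1}\circ F_1-x)$$
satisfies $|\gamma_1|\asymp|F_1-\hat F|$.

Put $\rho=r+V(h)$. By the claim, every subinterval of length $h/100$ contains a point where $|\gamma_1|\lesssim\rho$. Lemma 2 applies to $\gamma_1$ on each side of $m$.

If $|m-t|\ge h/2$, we use nodes within $h/2$ of $t$. One node to the left of $t$ and two to the right bound $\gamma_1(t)$ from below. The opposite choice bounds it from above.

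If $|m-t|<h/2$, three nodes to the left of $m$ bound $\gamma_1(m)$ from below, and three to the right bound it from above. So $|\gamma_1(m)|\lesssim\rho$, which is why a single knot costs nothing. If, say, $t<m$, then three nodes to the left of $t$ bound $\gamma_1(t)$ from below. The first two of them together with $m$ bound it from above.

In all cases $|\gamma_1(t)|\lesssim\rho$, and so $|g(t)|\lesssim r+V(h)$. Since $\hat f\circ\hat F^{-1}\asymp1$ between $F_0(t)$ and $\hat F(t)$, we also have $|\hat F^{-1}(F_0(t))-t|\asymp|g(t)|$. Choosing $h$ with $r+V(h)\lesssim r_n(F_0)$ proves Theorem 1. ∎
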